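\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\nei}{\mathrm{ne}}

\title{A short proof of consistent model selection for Markov random fields under a mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Leonardi and Severino: penalized pseudo-likelihood recovers, eventually almost surely, the graph of conditional dependencies of a finite random vector observed along a mixing process. The proof needs no law of the iterated logarithm and no exponential inequality. Its probabilistic part applies the martingale strong law to the square of a martingale. Its deterministic part uses that a smooth function has zero derivative at an interior maximum. The hypotheses are unchanged. In particular, the penalty constant may be arbitrarily small and the distribution may have zeros.
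\end{abstract}

\section{Introduction}

Let $X^{(1)},X^{(2)},\dots$ be a stationary process with values in $A^d$, where $A$ is a finite alphabet with at least two symbols. The common law $\pi$ of these vectors has a graph of conditional dependencies $G^*$, which one wants to recover from the first $n$ observations.

Penalized pseudo-likelihood was shown to identify the neighborhood of a lattice Markov random field by \citet{csiszar2006}, and the neighborhoods in a general graph, from independent samples, by \citet{lcf2023}. \citet[Theorem~4]{ls2023} treated dependent samples. They maximize one criterion over all graphs, with a penalty proportional to $\log n$, and prove that under a mixing condition the maximizer is almost surely $G^*$ for large $n$.

Theirs is the only proof of this result that we know. It transfers the mixing condition to functions of the process and applies the law of the iterated logarithm of \citet{oodaira1971}, separately to marginal and to conditional frequencies. It then excludes overfitting by a chi-square bound on divergences, and underfitting by a comparison with the complete graph. The classical strong consistency arguments for information criteria \citep{hannan1979,nishii1988,sin1996} also rest on laws of the iterated logarithm.

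Here we show that the ordinary strong law for martingales is enough. The only estimate we need is $\|\widehat\pi-\pi\|^2=o(\log n/n)$ for the empirical law $\widehat\pi$ of the whole vector, and we derive it directly from the mixing condition. Two graphs are then compared through a single smooth function of $\widehat\pi$. No estimate of conditional frequencies and no upper bound on divergences is required.

The individual tools are known, and our contribution is to reduce the theorem to them. The division into overfitting and underfitting is common to the works on model selection cited above. The use of a Taylor expansion for the former is as in \citet{nishii1988}, and the use of conditional entropy for the latter is as in \citet{csiszar2006}. The quadratic behavior of conditional mutual information near conditional independence underlies the usual chi-square tests; see, for example, \citet{kubkowski2021}. The martingale approximation is due to \citet{gordin1969}. Almost sure martingale bounds with logarithmic factors, and the device of expanding a square to obtain them, are familiar from least squares theory \citep{lai1982,wei1985}.

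Section~2 defines the graph $G^*$. Section~3 states the mixing condition and the estimate for $\widehat\pi$, which is proved in the Appendix. Section~4 contains the theorem and its proof.

\section{Markov random fields and their graphs}

Let $V=\{1,\dots,d\}$. All graphs have vertex set $V$ and are simple and undirected, and $G(v)$ is the set of neighbors of $v$ in $G$. For a probability distribution $p$ on $A^V$, we write $p(a_W)$ for its marginal on $W\subset V$, with $p(a_\emptyset)=1$. For $v\notin W$ and $p(a_W)>0$ we put $p(a_v|a_W)=p(a_{W\cup\{v\}})/p(a_W)$.

A set $W\subset V\setminus\{v\}$ is a \emph{Markov neighborhood} of $v$ if
\[
\pi(a_v|a_{V\setminus\{v\}})=\pi(a_v|a_W)\qquad\text{whenever }\pi(a_{V\setminus\{v\}})>0 .
\]
By averaging, the same identity then holds with $V\setminus\{v\}$ replaced by any $U$ such that $W\subset U\subset V\setminus\{v\}$. Hence each such $U$ is also a Markov neighborhood. As in \citet{ls2023}, we assume the following property throughout, and we do not assume that $\pi$ is positive.

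\begin{definition}[Markov intersection property]
The law $\pi$ has this property if the Markov neighborhoods of each vertex form a family closed under intersection.
\end{definition}

\begin{definition}[Basic neighborhood]
The intersection of all Markov neighborhoods of $v$ is denoted by $\nei(v)$. The graph $G^*$ is given by $G^*(v)=\nei(v)$.
\end{definition}

Thus, for $W\subset V\setminus\{v\}$,
\begin{equation}\label{markov}
W\text{ is a Markov neighborhood of }v\iff W\supset G^*(v).
\end{equation}
Taking $W=V\setminus\{v,w\}$ with $w\ne v$ shows that $w\notin G^*(v)$ exactly when the coordinates $v$ and $w$ are conditionally independent given the others. So $G^*$ is indeed undirected.

\section{Mixing processes and empirical probabilities}

Write $X^{(i:j)}=(X^{(i)},\dots,X^{(j)})$. The process is \emph{mixing with rate} $\psi$ if
\begin{equation}\label{mixing}
\begin{split}
\bigl|\prob(X^{(j:j+k-1)}=y\mid X^{(1:m)}=x)&-\prob(X^{(j:j+k-1)}=y)\bigr|\\
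&\le\psi(\ell)\,\prob(X^{(j:j+k-1)}=y)
\end{split}
\end{equation}
for all $k,m,\ell\ge1$, all $j\ge m+\ell$, and all strings $x,y$ with $\prob(X^{(1:m)}=x)>0$.

For $a\in A^V$, let $N(a)$ count the indices $1\le i\le n$ with $X^{(i)}=a$, and let $\widehat\pi(a)=N(a)/n$. We use the Euclidean norm on distributions.

\begin{proposition}\label{rate}
If the stationary process $\{X^{(i)}\}$ satisfies \eqref{mixing} with $\psi(\ell)=O(1/\ell^{1+\epsilon})$ for some $\epsilon>0$, then
\[
n\,\|\widehat\pi-\pi\|^2=o(\log n)\qquad\text{almost surely.}
\]
\end{proposition}

The Appendix gives the complete proof.

\section{The estimator and its consistency}

The maximum pseudo-likelihood of a graph $G$ is
\[
\widehat L(G)=\prod_{i=1}^n\prod_{v\in V}\widehat\pi\bigl(X^{(i)}_v\big|X^{(i)}_{G(v)}\bigr),
\]
and the estimator is
\begin{equation}\label{estimator}
\widehat G=\underset{G}{\arg\max}\Bigl\{\log\widehat L(G)-\lambda_n\sum_{v\in V}|A|^{|G(v)|}\Bigr\},
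\end{equation}
with ties broken arbitrarily.

\begin{theorem}[\citealp{ls2023}]\label{main}
Let the stationary process $\{X^{(i)}\}$ satisfy \eqref{mixing} with $\psi(\ell)=O(1/\ell^{1+\epsilon})$ for some $\epsilon>0$, and let $\lambda_n=c\log n$ for any $c>0$. With probability one, $\widehat G=G^*$ for all sufficiently large $n$.
\end{theorem}

We first recall the basic facts on conditional entropy. Let $S$ be the support of $\pi$, and let $\mathcal P$ be the set of distributions whose support is exactly $S$. It is an open subset of the affine space $\{p\in\mathbb R^S:\sum_a p(a)=1\}$, and it contains $\pi$. For $p\in\mathcal P$ and $v\notin W$ put
\[
H_p(v|W)=-\sum_{a\in S}p(a)\log p(a_v|a_W).
\]
This is a smooth function of $p\in\mathcal P$, since each $p(a_v|a_W)$ in the sum is a ratio of two linear functions of $p$, both at least $p(a)>0$.

The Kullback--Leibler divergence $D(q;r)=\sum_{b\in A}q(b)\log\bigl(q(b)/r(b)\bigr)$, where terms with $q(b)=0$ are omitted, is nonnegative and vanishes exactly when $q=r$. For $W\subset U\subset V\setminus\{v\}$, the definitions give
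\begin{equation}\label{monotone}
H_p(v|W)-H_p(v|U)=\sum_{a_U:\,p(a_U)>0}p(a_U)\,D\bigl(p(\cdot_v|a_U);p(\cdot_v|a_W)\bigr)\;\ge\;0 .
\end{equation}
When $p=\pi$ and $U=V\setminus\{v\}$, this difference is zero exactly when $W$ is a Markov neighborhood of $v$. By \eqref{markov}, therefore,
\begin{equation}\label{minimum}
H_\pi(v|W)\ge H_\pi(v|G^*(v)),\quad\text{with equality if and only if }W\supset G^*(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Almost surely, all observations lie in $S$ and the estimate of Proposition~\ref{rate} holds. Fix such a realization. Then $\widehat\pi\to\pi$, so for large $n$ we have $\widehat\pi\in\mathcal P$ and $\log\widehat L(G)=-n\sum_v H_{\widehat\pi}(v|G(v))$ for every $G$.

Fix $G\neq G^*$. The criterion in \eqref{estimator} at $G^*$, minus its value at $G$, is
\[
\Delta_n=n f(\widehat\pi)+c\,\kappa\log n,
\]
where
\[
f(p)=\sum_{v\in V}\bigl[H_p(v|G(v))-H_p(v|G^*(v))\bigr],\qquad
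\kappa=\sum_{v\in V}\bigl[|A|^{|G(v)|}-|A|^{|G^*(v)|}\bigr].
\]
As there are finitely many graphs, it suffices to show that $\Delta_n>0$ for large $n$.

\medskip
\noindent\emph{Case (a), $G^*\subsetneq G$ (non-overfitting).}
Here $\kappa>0$. We have $f\le0$ on $\mathcal P$ by \eqref{monotone}, and $f(\pi)=0$ by \eqref{minimum}. So the smooth function $f$ has an interior maximum at $\pi$, its derivative vanishes there, and Taylor's formula gives $f(p)=O(\|p-\pi\|^2)$ as $p\to\pi$. By Proposition~\ref{rate}, $nf(\widehat\pi)=o(\log n)$. Hence $\Delta_n/\log n\to c\kappa>0$.

\medskip
\noindent\emph{Case (b), $G^*\not\subset G$ (non-underfitting).}
By \eqref{minimum}, all terms of $f(\pi)$ are nonnegative and at least one is positive. By continuity, $\Delta_n/n\to f(\pi)>0$.
\end{proof}

\section*{Discussion}

The proof uses less than the theorem assumes. Condition \eqref{mixing} is needed only for $k=1$, and any summable rate $\psi$ will do. Stationarity serves only to ensure that the observations lie in $S$ and that $\E N(a)=n\pi(a)$. The same proof therefore covers nonstationary mixing processes with values in $S$, provided that $\E N(a)=n\pi(a)+o(\sqrt{n\log n})$ for each $a$.

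Like the original theorem, the argument concerns a fixed vertex set and a fixed law $\pi$. The constant in Taylor's formula depends on $\pi$, and it would have to be tracked if $d$ were allowed to grow with $n$.

\section*{Appendix}

We use the textbook strong law for martingales \citep[Section~VII.9]{feller1971}, whose proof we recall.

\begin{lemma}\label{slln}
Let $\xi_2,\xi_3,\dots$ be martingale differences, and let $0<b_i\uparrow\infty$ be constants with $\sum_i\E\xi_i^2/b_i^2<\infty$. Then $\sum_{i=2}^n\xi_i=o(b_n)$ almost surely.
\end{lemma}

\begin{proof}
The martingale $\sum_{i=2}^n\xi_i/b_i$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives the claim.
\end{proof}

We shall need the bound $o(\sqrt{n\log n})$ for a martingale with bounded increments. A direct application of Lemma~\ref{slln} just fails, because $\sum 1/(i\log i)$ diverges. Squaring the martingale first replaces this series by the convergent $\sum1/(i\log^2 i)$.

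\begin{proof}[Proof of Proposition~\ref{rate}]
Fix $a\in A^V$ and put
\[
Y_i=\mathbf 1\{X^{(i)}=a\}-\prob(X^{(i)}=a),\qquad
Z_n=\sum_{i=1}^nY_i=n\bigl(\widehat\pi(a)-\pi(a)\bigr).
\]
Since $A^V$ is finite, it suffices to prove that $Z_n^2=o(n\log n)$ almost surely.

Let $\F_n=\sigma(X^{(1:n)})$, with $\F_0$ trivial. By \eqref{mixing} with $k=1$, and since $|Y_i|\le1$ and $\E Y_i=0$, for every $n\ge0$ we have almost surely
\[
\sum_{i>n}\bigl|\E(Y_i|\F_n)\bigr|\;\le\;K:=\sum_{\ell\ge1}\min\{1,\psi(\ell)\}<\infty .
\]
Thus for each $n$ the series
\[
M_n=\sum_{i\ge1}\E(Y_i|\F_n)=Z_n+\sum_{i>n}\E(Y_i|\F_n)
\]
converges boundedly, and $|M_n-Z_n|\le K$. Each term $\E(Y_i|\F_n)$ is a martingale in $n$, so $M_n$ is a martingale, with $M_0=0$. Its increments $\eta_n=M_n-M_{n-1}$ satisfy $|\eta_n|\le B:=1+2K$. They are orthogonal, so $\E M_n^2\le B^2n$.

Now expand the square:
\[
M_n^2=\sum_{i=1}^n\eta_i^2+2\sum_{i=2}^nM_{i-1}\eta_i .
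\]
The first sum is at most $B^2n$. The terms $\xi_i=M_{i-1}\eta_i$ of the second are martingale differences with $\E\xi_i^2\le B^2\,\E M_{i-1}^2\le B^4i$, so
\[
\sum_{i\ge2}\frac{\E\xi_i^2}{(i\log i)^2}\le\sum_{i\ge2}\frac{B^4}{i\log^2i}<\infty .
\]
By Lemma~\ref{slln}, the second sum is $o(n\log n)$ almost surely. The same then holds for $M_n^2$, and for $Z_n^2\le2M_n^2+2K^2$.
\end{proof}

\end{document}
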